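# The Price of a Trust Region: Minimax Regret of Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization methods differ from value-based methods by changing the policy only a little at each update. We determine what this restriction costs. Consider an episodic tabular MDP with $S$ states, $A$ actions and horizon $H$. A learner plays $K$ episodes and updates its policy after every $m$ of them, within a trust region of radius $\beta$. If the trust region is imposed at every state, the minimax regret is $\tilde\Theta(\sqrt{SAH^3K}+mH^2/\beta)$. If it is imposed on average over the visited states, as in TRPO, the minimax regret is $\tilde\Theta(\sqrt{SAH^3K}+mH^2+mH/\beta)$. Both formulas, capped at $HK$, hold for all $m$ and $\beta$ once $K\ge S^3AH^9$. The lower bounds apply to every learner, and one optimistic variant of TRPO attains both. In particular, the $\sqrt{H^4K}$ term in existing bounds for policy optimization is unavoidable at the customary statewise radius $K^{-1/2}$, and it disappears under the averaged constraint.

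## 1 Introduction

Policy-based methods in Reinforcement Learning (RL) are built around small steps. Conservative policy iteration (Kakade & Langford, 2002) bounds the change of the policy in total variation at every state. The theory behind TRPO (Schulman et al., 2015) uses the largest KL-divergence over states, while its implementation constrains the mean KL-divergence, a substitution introduced as a heuristic. PPO (Schulman et al., 2017) clips probability ratios. The right form of the constraint is still debated (Qi et al., 2026).

A separate line of work asks whether such methods can explore as efficiently as value-based ones, which attain the optimal regret $\tilde\Theta(\sqrt{SAH^3K})$ (Azar et al., 2017; Domingues et al., 2021). Following Cai et al. (2020) and Shani et al. (2020), Wu et al. (2022) proposed RPO-SAT, whose leading regret terms are $\tilde O(\sqrt{SAH^3K}+\sqrt{AH^4K})$. This is optimal when $S>H$. They raised the question of whether a gap to the optimal rate is inevitable for policy-based methods, and they left the removal of the condition $S>H$ open.

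The question depends on what counts as policy-based. Mirror descent with a very large step size is a greedy algorithm, so a regret bound for it says little about conservative methods. Wu et al. single out the conservative update as the feature that makes their analysis hard. We take this feature as the definition and ask:

*What is the best regret of any learner whose consecutive policies must stay within a given trust region?*

### 1.1 Main Contributions

We answer this question up to logarithmic factors for five standard trust regions, for $K\ge S^3AH^9$.

| Trust region of radius $\beta$ | Minimax regret (capped at $HK$) |
|---|---|
| Statewise: ratio, max-KL, max-TV | $\sqrt{SAH^3K}+mH\cdot (H/\beta)$ |
| Averaged: mean-KL, mean-TV | $\sqrt{SAH^3K}+mH\cdot(H+1/\beta)$ |

A wasted round of $m$ episodes costs $mH$. Under a statewise constraint, the horizon and the inverse radius therefore *multiply* to give the number of wasted rounds. Under an averaged constraint they *add*. Neither price depends polynomially on $S$ or $A$, and TRPO's heuristic lowers the price by a factor of up to $H$.

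The result also explains the condition $S>H$. With $m=1$ and statewise radius about $K^{-1/2}$, as in Shani et al. (2020), every learner pays $\tilde\Omega(\sqrt{H^4K})$. Optimality then requires $SA\ge H$ up to logarithms. RPO-SAT instead has the decreasing radius $k^{-1/2}$ in episode $k$. For that schedule we show that the condition can be removed (Theorem 3.4).

**Algorithmic innovations:**

- Our algorithm interleaves evaluation and improvement in one backward sweep. The divergence of a step is then bounded by the gain in value that it produces.
- A line search enforces the mean-KL constraint under the true, unknown state distribution.

**Analytical innovations:**

- We prove a *Finite Movement* property. The KL-divergences between consecutive policies have a sum that depends on $K$ only logarithmically, although the model keeps changing.
- The proof is self-bounding. The policy keeps moving only if model updates keep lowering its value, and model updates have a large effect only if the policy has moved quickly.

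### 1.2 Related Work

Global convergence of policy optimization under coverage assumptions is studied by Agarwal et al. (2021). Work on exploration after Wu et al. (2022) has concentrated on adversarial rewards (Tiapkin et al., 2025; Li & Tsuchiya, 2026; Kulkarni et al., 2026; Levy et al., 2026). Slow movement is a proof device in several of these papers, and Levy et al. control it at the level of trajectory laws. Schlisselberg et al. (2026) discuss horizon barriers for particular families of update rules. Nguyen-Tang & Arora (2026) prove lower bounds for a different kind of stability, with respect to changes in the data. We know of no earlier minimax characterization in terms of a trust-region radius.

The closest results concern low adaptivity. About $H$ policy deployments are needed to explore (Huang et al., 2022; Qiao et al., 2022), and $O(H+\log\log K)$ suffice for optimal regret when $K$ is large (Zhang et al., 2022). The term $mH^2$ in our lower bounds is this known phenomenon, and our statewise bound extends its combination-lock argument. Interpolating slowly between deployments takes about $1/\beta$ rounds each time. This suggests the product $H/\beta$, but it does not give the sum $H+1/\beta$.

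We borrow two statistical tools. The bonus proportional to $1/n$ and the idea of quasi-optimism are due to Lee & Oh (2025). Discarding rarely observed transitions to obtain a multiplicatively accurate model follows Zhang et al. (2022) and Qiao et al. (2022).

## 2 Preliminaries

We consider a time-inhomogeneous episodic MDP with $S,A\ge2$. A *node* is $z=(h,s)$ and a *pair* is $x=(z,a)$. Playing $x$ yields a reward in $[0,1]$ with mean $r(x)$ and a next node drawn from $P(\cdot|x)$. Episodes start at a fixed node $z_1$ and end in a terminal node at step $H+1$, where all value functions vanish.

We write $P_xf=\sum_{z'}P(z'|x)f(z')$. The functions $V^\pi$, $V^*$ and $Q^*$ have their usual meaning, and $g(x)=V^*(z)-Q^*(x)\ge0$.

Learning takes $T$ rounds. In round $t$ the learner selects a Markov policy $\pi^t$ and plays it for $m$ episodes. With $K=mT$,
$$\operatorname{Regret}(K)=m\sum_{t=1}^T\big(V^*(z_1)-V^{\pi^t}(z_1)\big).$$

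Let $d_\pi$ denote the probability that $\pi$ visits a given node or pair, and let $\langle d,f\rangle=\sum_xd(x)f(x)$. Functions of nodes are also regarded as functions of pairs. Examples are $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{TV}(\pi,\pi')$, the divergences between the two action distributions at a node.

**Definition 2.1 (Trust regions).** Let $\beta\in(0,1]$. The *statewise* constraints on an update $\pi\to\pi'$ require one of the following at every node:

- ratio: $|\pi'(a|z)-\pi(a|z)|\le\beta\,\pi(a|z)$ for all $a$;
- max-KL: $\mathrm{KL}(\pi\|\pi')\le\beta^2$;
- max-TV: $\mathrm{TV}(\pi,\pi')\le\beta$.

The *averaged* constraints are:

- mean-KL: $\frac1H\langle d_\pi,\mathrm{KL}(\pi\|\pi')\rangle\le\beta^2$;
- mean-TV: $\frac1H\langle d_\pi,\mathrm{TV}(\pi,\pi')\rangle\le\beta$.

A learner *obeys* a statewise constraint if all its updates satisfy it. Averaged constraints involve the unknown $P$. A learner obeys one if, in every MDP, all its updates satisfy it with probability at least $7/8$. The first policy is unrestricted.

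By the Pinsker and Jensen inequalities, each statewise constraint implies max-TV, and all five imply mean-TV. The ratio constraint is the hard version of what PPO's clipping encourages. The quantity $\langle d_\pi,\mathrm{KL}(\pi\|\pi')\rangle$ equals the KL-divergence between the two trajectory laws.

**Notations and Definitions.** We write $\lesssim$ for inequality up to a universal constant. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors. For a confidence parameter $\delta\in(0,1)$, set
$$L=10\ln\frac{2SAHK}{\delta},\qquad n_0=800H^2L,\qquad B=S^2AH^6L^3,$$
$$\lambda=\min\Big\{L\sqrt{\tfrac{SA}{HK}},\ \tfrac1{2H^2}\Big\},\qquad \gamma=\tfrac1{HK}.$$
Let $\Pi$ be the set of action distributions with all entries at least $\gamma/A$. We will use the standard bound
$$\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q).\tag{1}$$

## 3 O-TRPO: Optimistic Trust Region Policy Optimization

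We first describe the optimistic model $M^t$ built after round $t$. Let $n=n^t(x)$ be the number of visits to $x$ so far, rounded down to a power of two, or $0$ if there are none. We say that $x$ is *refreshed* when this number changes. Each pair is refreshed at most $L$ times.

Let $\hat r$ and $\hat P$ be the empirical estimates from the first $n$ samples of $x$. A transition $(x,z')$ is *known* if it occurs at least $n_0$ times among these samples. For $x$ at step $h$, define
$$P^t(z'|x)=\hat P(z'|x)\,\mathbf 1[(x,z')\text{ known}],\qquad u^t(x)=1-\sum_{z'}P^t(z'|x),$$
$$b^t(x)=\min\Big\{1,\ 2H\sqrt{\tfrac Ln},\ \tfrac{2L}{\lambda n}\Big\},\qquad \bar u^t(x)=\min\Big\{1,\tfrac{2Sn_0}{n}\Big\},$$
$$r^t(x)=\hat r(x)+b^t(x)+2(H-h)\,u^t(x).$$
For $n=0$, take $\hat r=0$, $P^t=0$ and $b^t=\bar u^t=1$. Note that $u^t\le\bar u^t$.

The model $M^t$ has rewards $r^t$ and kernel $P^t$, and an episode stops after $x$ with probability $u^t(x)$. Its values at step $h$ lie in $[0,2(H-h+1)]$. We write $d^t_\pi$ for occupancies in $M^t$, and $J^t(\pi)$ for the value of $\pi$ at $z_1$ in $M^t$.

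> **Algorithm 1: O-TRPO**
>
> 1. In *statewise mode*, set $\eta=\beta/(20H)$. In *averaged mode*, set $\eta=\min\{\beta,1/(20H)\}$.
> 2. Play the uniform policy in rounds $1,\dots,t_0$, where $t_0=\lceil1/\eta\rceil$.
> 3. After each round $t\ge t_0$, build $M^t$. For a step size $\theta$, define the policy $\pi_\theta$ by a sweep over $h=H,\dots,1$:
> $$Q(x)=r^t(x)+P^t_xV,$$
> $$\pi_\theta(z)=\arg\max_{p\in\Pi}\big\{\theta\langle p,Q(z,\cdot)\rangle-\mathrm{KL}(p\|\pi^t(z))\big\},$$
> $$V(z)=\langle\pi_\theta(z),Q(z,\cdot)\rangle.$$
> Its estimated divergence is
> $$\hat\kappa_t(\theta)=2\big\langle d^t_{\pi^t},\ \mathrm{KL}(\pi^t\|\pi_\theta)+2\theta^2H^3\bar u^t\big\rangle.$$
> 4. In statewise mode, or if $\hat\kappa_t(\eta)\le H\beta^2$, set $\eta_t=\eta$. Otherwise find by bisection an $\eta_t\in(0,\eta)$ with $\hat\kappa_t(\eta_t)\in[H\beta^2/2,H\beta^2]$.
> 5. Set $\pi^{t+1}=\pi_{\eta_t}$.

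The function $Q$ in the sweep is the action value of the *new* policy. The line search takes $O(H+L)$ sweeps (Appendix B.3), so the algorithm runs in polynomial time. Like RPO-SAT, it evaluates policies in an estimated model.

We now state the main results.

**Theorem 3.1 (Upper bounds).** Let $m,T\ge1$ and $\beta\in(0,1]$.

(a) In statewise mode, O-TRPO always satisfies all three statewise constraints. With probability at least $1-\delta$,
$$\operatorname{Regret}(K)\lesssim L\sqrt{SAH^3K}+\frac{mH^2L}{\beta}+B.$$

(b) In averaged mode, with probability at least $1-\delta$, all updates satisfy both averaged constraints and
$$\operatorname{Regret}(K)\lesssim L\sqrt{SAH^3K}+mHL\Big(H+\frac1\beta\Big)+B.$$

**Theorem 3.2 (Lower bounds).** There is a universal $c>0$ such that the following hold for all $S,A\ge2$ and all $H,m,T,\beta$.

(a) Every learner obeying a statewise constraint has, on some MDP,
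$$\mathbb E\operatorname{Regret}(K)\ge c\min\Big\{HK,\ \frac{mH}{\beta}\Big(1+\frac{H}{\ln(2m/\beta)}\Big)\Big\}.$$

(b) Every learner obeying an averaged constraint has, on some MDP,
$$\mathbb E\operatorname{Regret}(K)\ge c\min\Big\{HK,\ \frac{mH}{\beta}+\frac{mH^2}{\ln(2m)}\Big\}.$$

Domingues et al. (2021) show that every learner has expected regret $\Omega(\sqrt{SAH^3K})$ on some MDP. This holds when $K\ge SAH$ and when $S$, $A$, $H$ and $H/\log_AS$ exceed universal constants. Combining their bound with Theorem 3.2, and with Theorem 3.1 at $\delta=1/(8K)$, gives the characterization.

**Corollary 3.3 (Minimax regret).** Under these conditions and $K\ge S^3AH^9$, the minimax expected regret is
$$\tilde\Theta\big(\min\{HK,\ \sqrt{SAH^3K}+mH^2/\beta\}\big)$$
under each statewise constraint, and
$$\tilde\Theta\big(\min\{HK,\ \sqrt{SAH^3K}+mH^2+mH/\beta\}\big)$$
under each averaged constraint.

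RPO-SAT moves each action distribution by at most $k^{-1/2}$ in $\ell_2$ after episode $k$. Its early steps are large, so the bound for the constant radius $K^{-1/2}$ does not apply to it. The two schedules do behave differently.

**Theorem 3.4 (Decreasing radius).** Let $m=1$. There is a polynomial-time learner with $\|\pi^{k+1}(z)-\pi^k(z)\|_1\le k^{-1/2}$ for all $k$ and $z$ such that, with probability at least $1-\delta$,
$$\operatorname{Regret}(K)=\tilde O\big(\sqrt{SAH^3K}+S^{5/2}A^2H^5K^{1/4}\big).$$

Theorem 3.1 is proved in Section 5, with supporting lemmas in Appendices A and B. Theorems 3.2 and 3.4 are proved in Appendices C and D.

## 4 Technique Overview

**Why the costs multiply.** In a combination lock, the learner cannot prepare its policy at a state before it has reached that state. Under a statewise constraint, it then needs about $1/\beta$ rounds to shift probability to the correct action. Only logarithmically many steps of the lock can be crossed by luck in that time, so the delay recurs almost $H$ times.

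**Why they can add.** An averaged constraint allows fast changes at rarely visited states, and rare visits are enough to explore. For small $\beta$, O-TRPO uses a step size about $H$ times larger in averaged mode than in statewise mode. Mirror descent then contributes regret $\tilde O(mH/\beta)$. The difficulty is to show that the line search seldom shortens this step.

**Finite Movement.** The divergence of a step is at most $\eta$ times its gain in model value. In a fixed model the gains sum to at most $2H$. The divergences then sum to $O(\eta H)$, and only $O(1/\beta)$ of them can reach $H\beta^2$.

During learning, each refresh may lower the value, which allows further gains. A refresh of $x$ matters when the current occupancy of $x$ is large relative to its past visits. This requires the occupancy to have grown quickly, which itself uses divergence. We obtain an inequality that bounds the total divergence by its own square root.

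**Optimism without a reference.** Wu et al. control the estimation error through a learned reference value function. We apply concentration only to two fixed functions $W^-\le V^*\le W^+$, which the algorithm never computes. All other transfers between the model and the true MDP involve nonnegative quantities, for which a constant factor is harmless.

**Remark 4.1 (The line search matters).** Take $A=2$, $\beta\le H^{-1/2}$, exact action values, and exponential weights started from the uniform policy with a fixed step $\theta$. If the first action decides between return $H$ and return $0$, the first update has trajectory divergence $\ln\cosh(\theta H/2)$. The mean-KL constraint thus forces $\theta\lesssim\beta/\sqrt H$. On the one-state MDP of Appendix C, the logits then separate by only $\theta$ per round. A fixed step therefore wastes $\Omega(\sqrt H/\beta)$ rounds.

## 5 Proof of Theorem 3.1

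We work on the event $\mathcal G$ of Appendix A, which has probability at least $1-\delta$. We may assume $T\ge t_0$, since otherwise the regret is at most $mHt_0$. The policy $\pi^{T+1}$ is used only in the analysis.

For $z=(h,s)$, define
$$\Psi(z)=H^2-(H-V^*(z))^2+H+1-h,\qquad W^\pm=V^*\pm\lambda\Psi.$$
The following three lemmas hold for any learner. They are proved in Appendix B.

**Lemma 5.1 (Change of model).** For every policy $\pi$:

(a) $d^t_\pi\le2d_\pi$.

(b) Suppose $f\ge0$, and from every node the expected remaining sum of $f$ under $\pi$ and $P$ is at most $F$. Then $\langle d_\pi,f\rangle\le2\langle d^t_\pi,f+F\bar u^t\rangle$.

(c) $\sum_t|d^{t+1}_\pi(z)-d^t_\pi(z)|\le4d_\pi(z)$ for every $z$.

**Lemma 5.2 (Quasi-optimism).** For all $t$ and $x=(z,a)$,
$$r^t(x)+P^t_xW^-\ge W^-(z)-g(x),$$
$$r^t(x)+P^t_xW^+\le W^+(z)-g(x)+2b^t(x)+2H\bar u^t(x).$$

**Lemma 5.3 (Regret through the model).** We have
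$$m\sum_t\langle d^t_{\pi^t},\bar u^t\rangle\lesssim S^2AH^3L^2\tag{2}$$
and
$$\operatorname{Regret}(K)\le2m\sum_{t=1}^T\big(W^-(z_1)-J^t(\pi^t)\big)+O\big(L\sqrt{SAH^3K}+S^2AH^4L^2\big).$$

For $t\ge t_0$, define the gain and the true divergence of the update by
$$I_t=J^t(\pi^{t+1})-J^t(\pi^t),\qquad \kappa_t=\langle d_{\pi^t},\mathrm{KL}(\pi^t\|\pi^{t+1})\rangle.$$
Write $\hat\kappa_t=\hat\kappa_t(\eta_t)$. Let $Q^t$ and $V^t$ be the values of $\pi^{t+1}$ in $M^t$.

### 5.1 A warm-up: assuming Finite Movement

The three-point inequality for Bregman proximal steps (Chen & Teboulle, 1993) gives, at every node and for every $q\in\Pi$,
$$\eta_t\langle q-\pi^{t+1},Q^t\rangle\le\mathrm{KL}(q\|\pi^t)-\mathrm{KL}(q\|\pi^{t+1}).\tag{3}$$

**Lemma 5.4 (One sweep).** For $t\ge t_0$:

(a) $|\ln(\pi^{t+1}(a|z)/\pi^t(a|z))|\le2\eta_tH$, whether or not $\mathcal G$ holds.

(b) $0\le\langle d^t_{\pi^t},\mathrm{KL}(\pi^t\|\pi^{t+1})\rangle\le\eta_tI_t$.

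(c) $\kappa_t\le\hat\kappa_t$.

*Proof.* The optimality conditions give
$$\pi^{t+1}(a|z)=\max\{\gamma/A,\ \pi^t(a|z)e^{\eta_tQ^t(z,a)-\nu}\},$$
where $\nu$ makes the sum equal to $1$. This sum is at least $1$ at $\nu=0$ and at most $1$ at $\nu=2\eta_tH$. So $\nu$ can be taken between these values, and (a) follows.

Taking $q=\pi^t(z)$ in (3) gives $\mathrm{KL}(\pi^t\|\pi^{t+1})\le\eta_t\langle\pi^{t+1}-\pi^t,Q^t\rangle$. The performance difference lemma in $M^t$ states that
$$I_t=\sum_zd^t_{\pi^t}(z)\langle\pi^{t+1}(z)-\pi^t(z),Q^t(z,\cdot)\rangle.$$
Together these prove (b).

Hoeffding's lemma, applied to the log-ratio in (a), gives $\mathrm{KL}(\pi^t\|\pi^{t+1})\le2\eta_t^2H^2$ at each node. Lemma 5.1(b) with $F=2\eta_t^2H^3$ now proves (c). ∎

This already verifies the constraints. In statewise mode all log-ratios are at most $\beta/10$ in absolute value, which implies the three statewise constraints. In averaged mode, $\kappa_t\le\hat\kappa_t\le H\beta^2$.

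**Lemma 5.5 (Mirror descent term).** Let $\Delta_t=W^-(z_1)-\gamma H^2-J^t(\pi^{t+1})$. Then $\sum_{t=t_0}^T\eta_t\Delta_t\le6HL$.

*Proof.* Let $\pi^\circ$ mix an optimal policy with the uniform policy, with weight $\gamma$ on the latter. Then $\pi^\circ(z)\in\Pi$ and $\langle\pi^\circ(z),g(z,\cdot)\rangle\le\gamma H$. By Lemma 5.2,
$$(W^--V^t)(z)\le\gamma H+\langle\pi^\circ-\pi^{t+1},Q^t\rangle(z)+\sum_a\pi^\circ(a|z)P^t_{z,a}(W^--V^t).$$
Let $\psi^t=\mathrm{KL}(\pi^\circ\|\pi^t)$, which lies in $[0,L]$ because $\pi^t(z)\in\Pi$. Unrolling the recursion and using (3),
$$\eta_t\Delta_t\le\sum_zd^t_{\pi^\circ}(z)\big(\psi^t(z)-\psi^{t+1}(z)\big).$$
Now sum by parts in $t$. By Lemma 5.1(a) and (c), node $z$ contributes at most $6L\,d_{\pi^\circ}(z)$. These occupancies sum to $H$. ∎

The remaining ingredient is proved in Section 5.2.

**Lemma 5.6 (Finite Movement).** In both modes,
$$\mathcal I:=\sum_{t=t_0}^TI_t\lesssim H+\frac{\eta B}m,\qquad \mathcal K:=\sum_{t=t_0}^T\hat\kappa_t\lesssim\eta H+\frac{\eta^2B}m.$$

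*Proof of Theorem 3.1.* Let $T_{\rm cut}$ be the number of rounds with $\eta_t<\eta$. Since $\Delta_t\le H$, Lemma 5.5 gives
$$\sum_t\Delta_t=\frac1\eta\sum_t\eta_t\Delta_t+\sum_t\Big(1-\frac{\eta_t}\eta\Big)\Delta_t\le\frac{6HL}\eta+HT_{\rm cut}.$$
For $t<t_0$ we have $W^-(z_1)-J^t(\pi^t)\le H$. For $t\ge t_0$ this difference equals $\Delta_t+\gamma H^2+I_t$. Lemmas 5.3 and 5.6 therefore give
$$\operatorname{Regret}(K)\lesssim L\sqrt{SAH^3K}+B+\frac{mHL}\eta+mHT_{\rm cut}.$$
In statewise mode $T_{\rm cut}=0$ and $1/\eta=20H/\beta$, which proves (a).

In averaged mode $1/\eta\le20H+1/\beta$, and every shortened step has $\hat\kappa_t\ge H\beta^2/2$. Since $\eta\le\beta$,
$$mHT_{\rm cut}\le\frac{2m\mathcal K}{\beta^2}\lesssim\frac{mH}\beta+B.$$
This proves (b). ∎

### 5.2 How to prove Finite Movement

Let $\mu_t(x)=m\sum_{j\le t}d_{\pi^j}(x)$. For $x$ at step $h$, measure the change of the model by
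$$e^t(x)=\sup_{0\le V\le2(H-h)}\big|r^t(x)+P^t_xV-r^{t+1}(x)-P^{t+1}_xV\big|.$$
This vanishes unless $x$ is refreshed in round $t+1$. Appendix B.4 shows that
$$e^t(x)\le2H,\qquad e^t(x)\lesssim H^2\sqrt{\frac{SL}{\mu_t(x)+1}}.\tag{4}$$

*Proof of Lemma 5.6.*

**Step 1: divergence is bounded by gains, and gains by drops.** Lemma 5.4(b) and (2) give
$$\mathcal K\lesssim\eta\mathcal I+\eta^2B/m.\tag{5}$$
Define the drop $\Gamma_t=J^t(\pi^{t+1})-J^{t+1}(\pi^{t+1})$. Model values lie in $[0,2H]$, so telescoping gives
$$\mathcal I\le2H+\sum_{t=t_0}^{T-1}\Gamma_t.\tag{6}$$

**Step 2: a single drop.** Let $D(z)\le2H$ be the absolute difference between the values of $\pi^{t+1}$ at $z$ in $M^t$ and in $M^{t+1}$. Then
$$D(z)\le\sum_a\pi^{t+1}(a|z)\big(e^t(z,a)+P^t_{z,a}D\big).\tag{7}$$
Regard $e^t$ as a fixed function, and let $Y$ be its sum along a trajectory of $M^t$. Unroll (7) until the partial sum first reaches $H$ or the trajectory ends. In the first case, the partial sum is at most $3H$ and the remaining term is at most $2H$. Hence
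$$\Gamma_t\le5\,\mathbb E_{M^t,\pi^{t+1}}\min\{Y,H\}.$$

Next we replace $\pi^{t+1}$ by $\pi^t$. Apply $p\le2q+2(\sqrt p-\sqrt q)^2$ to the probability of each trajectory of $M^t$. By (1) and Lemma 5.4(b),
$$\mathbb E_{M^t,\pi^{t+1}}\min\{Y,H\}\le2\langle d^t_{\pi^t},e^t\rangle+2H\eta I_t.$$
Using Lemma 5.1(a) and $\eta\le1/(20H)$, we get
$$\Gamma_t\le20\langle d_{\pi^t},e^t\rangle+I_t/2.\tag{8}$$

**Step 3: occupancy cannot outrun the counts.** Fix $x$, and put
$$y_t=\sqrt{d_{\pi^t}(x)},\qquad s_t=\sum_{j\le t}y_j^2=\frac{\mu_t(x)}m,\qquad \mathcal E(x)=\sum_{t\le T}(y_{t+1}-y_t)^2.$$
The Cauchy–Schwarz inequality gives a discrete form of Agmon's inequality:
$$y_t^2-y_1^2=\sum_{j<t}(y_{j+1}-y_j)(y_{j+1}+y_j)\le2\sqrt{\mathcal E(x)s_t}.$$
The first $t_0$ policies coincide, so $s_t\ge y_1^2/\eta$ for $t\ge t_0$. For such $t$,
$$d_{\pi^t}(x)\le\sqrt{\frac{\mu_t(x)}m}\Big(\sqrt{\eta\,d_{\pi^1}(x)}+2\sqrt{\mathcal E(x)}\Big).\tag{9}$$
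The occupancies at each step form a marginal of the trajectory law. By (1), data processing and Lemma 5.4(c),
$$\sum_x\mathcal E(x)\le H\sum_t\kappa_t\le H\mathcal K.$$

**Step 4: closing the loop.** There are at most $SAH$ pairs, each is refreshed at most $L$ times, and $\sum_xd_{\pi^1}(x)=H$. By (4), (9) and Cauchy–Schwarz,
$$\sum_{t=t_0}^{T-1}\langle d_{\pi^t},e^t\rangle\lesssim LH^2\sqrt{\frac{SL}m}\sum_x\Big(\sqrt{\eta\,d_{\pi^1}(x)}+\sqrt{\mathcal E(x)}\Big)\le\sqrt{\frac Bm}\big(\sqrt\eta+\sqrt{\mathcal K}\big).$$
Let $\xi=\eta B/m$. Insert this bound and (8) into (6), move $\mathcal I/2$ to the left, and apply (5). The result is
$$\mathcal I\lesssim H+\sqrt\xi+\sqrt{\xi\mathcal I}+\xi.$$
Hence $\mathcal I\lesssim H+\xi$, and (5) gives the bound on $\mathcal K$. ∎

## 6 Conclusion and Future Work

We determined the minimax regret of tabular RL under the standard trust regions. A statewise constraint wastes $\tilde\Theta(H/\beta)$ updates and an averaged constraint wastes $\tilde\Theta(H+1/\beta)$. Optimistic mirror descent, with a line search in the averaged case, is optimal among all learners obeying the same constraint.

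Three questions remain. Our upper bounds contain the additive term $\tilde O(S^2AH^6)$, so the characterization is incomplete for small $K$. We have treated all constant radii but only one decreasing schedule. Finally, we do not know whether the price of a trust region remains independent of the dimension under function approximation.

## Appendix A. Failure Events

Let $\sigma^2(x)=1+\operatorname{Var}_{z'\sim P(\cdot|x)}V^*(z')$. Since $P_xV^*\le V^*(z)\le H$,
$$\Psi(z)-P_x\Psi=1+P_x(H-V^*)^2-(H-V^*(z))^2\ge\sigma^2(x).\tag{10}$$
Also $0\le\lambda\Psi\le2\lambda H^2\le1$. For a sample $(R,z')$ of $x$, the variable $R+W^\pm(z')$ therefore has range at most $2H$ and variance at most $2\sigma^2(x)$.

Draw an i.i.d. sequence of samples for each pair in advance. Let $N_t(x)$ be the number of visits to $x$ in the first $t$ rounds. The event $\mathcal G$ requires the following for all $x$, $z'$ and $t$, and for the estimates from the first $n$ samples, for all $1\le n\le K$:
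$$|\hat P(z'|x)-P(z'|x)|\le\sqrt{\frac{2P(z'|x)L}n}+\frac Ln,\qquad|\hat r(x)-r(x)|\le\sqrt{\frac Ln},\tag{11}$$
$$\big|\hat r(x)+\hat P_xW^\pm-r(x)-P_xW^\pm\big|\le\min\Big\{2H\sqrt{\frac Ln},\ \lambda\sigma^2(x)+\frac{2L}{\lambda n}\Big\},\tag{12}$$
$$\mu_t(x)\le2N_t(x)+2L.\tag{13}$$

**Lemma A.1.** For any learner, $\Pr(\mathcal G)\ge1-\delta$.

*Proof.* Inequalities (11) and (12) follow from the Bernstein and Hoeffding inequalities. For the second bound in (12), use
$$2\sigma\sqrt{L/n}+2HL/n\le\lambda\sigma^2+2L/(\lambda n).$$
For (13), the process $\exp((1-e^{-1})\mu_t(x)-N_t(x))$ is a supermartingale, and we apply the maximal inequality. There are $O(S^2AHK)$ events, each failing with probability at most $2e^{-L}$. ∎

## Appendix B. Missing Proofs for Section 5

### B.1 Proof of Lemma 5.1

By (11), a known transition has $nP(z'|x)\ge n_0/2$, and an unknown one has $nP(z'|x)\le2n_0$. The true probability of making an unknown transition from $x$ is therefore at most $\bar u^t(x)$. For a known transition,
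$$\Big|\frac{P^t(z'|x)}{P(z'|x)}-1\Big|\le2\sqrt{\frac L{nP(z'|x)}}\le\frac1{10H}.$$
A known transition stays known, and the middle expression shrinks by a factor of at least $\sqrt2$ at each refresh. After the transition becomes known, the ratio thus has total variation over time at most
$$\frac{2}{10H(1-2^{-1/2})}\le\frac1H.$$

Fix a path from $z_1$. Its probability in $M^t$ is its true probability multiplied by a product $w^t$ of at most $H$ such ratios. This product is $0$ until all transitions on the path are known, and it lies in $[1/2,2]$ afterwards. Its total variation over time is at most $2+2H\cdot\frac1H=4$. Summing over paths gives (a) and (c).

For (b), let $\tilde d(x)$ be the true probability of reaching $x$ through known transitions only, so that $\tilde d\le2d^t_\pi$. Splitting each trajectory at its first unknown transition gives $\langle d_\pi,f\rangle\le\langle\tilde d,f+F\bar u^t\rangle$. ∎

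### B.2 Proofs of Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* Suppose first that $b^t(x)=1$. Then $n\le4H^2L<n_0$, so $P^t_x=0$, $\bar u^t(x)=1$ and $Q^*(x)\le r^t(x)\le2H$. Both claims follow from $W^-(z)-g(x)\le Q^*(x)$ and $W^+(z)-g(x)\ge0$.

Otherwise, the deviation in (12) is at most $\lambda\sigma^2(x)+b^t(x)$. By (10),
$$r(x)+P_xW^-\ge W^-(z)-g(x)+\lambda\sigma^2(x),$$
$$r(x)+P_xW^+\le W^+(z)-g(x)-\lambda\sigma^2(x).$$
At step $h+1$ we have $W^-\le2(H-h)$ and $W^+\ge0$. Hence
$$r^t+P^tW^-\ge\hat r+\hat PW^-+b^t,\qquad r^t+P^tW^+\le\hat r+\hat PW^++b^t+2Hu^t.$$
Combining these bounds proves the lemma. ∎

*Proof of Lemma 5.3.* Fix $x$. By (13), the sum of $m\,d_{\pi^t}(x)$ over the rounds with $n^t(x)=n$ is at most $4n+2L$. There are $O(L)$ possible values of $n$. So for any $c\ge L$,
$$m\sum_t\big\langle d_{\pi^t},\min\{1,c/n^t\}\big\rangle\lesssim cSAHL.$$
Together with Lemma 5.1(a), the choice $c=2Sn_0$ proves (2). The choice $c=2L/\lambda$ gives
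$$m\sum_t\langle d^t_{\pi^t},b^t\rangle\lesssim SAHL^2/\lambda.$$

Average the second inequality of Lemma 5.2 under $d^t_\pi$ and telescope. Since $W^+-W^-\le4\lambda H^2$,
$$\langle d^t_\pi,g\rangle\le W^-(z_1)-J^t(\pi)+4\lambda H^2+\langle d^t_\pi,2b^t+2H\bar u^t\rangle.$$
The expected remaining sum of $g$ from $z$ is $V^*(z)-V^\pi(z)\le H$. Lemma 5.1(b) therefore gives
$$V^*(z_1)-V^\pi(z_1)\le2\langle d^t_\pi,g+H\bar u^t\rangle.$$
Take $\pi=\pi^t$, multiply by $m$ and sum over $t$. The error terms total
$$O(\lambda H^2K+SAHL^2/\lambda+S^2AH^4L^2),$$
and the choice of $\lambda$ finishes the proof. ∎

### B.3 The line search

Since KL-divergence is strongly convex, the maximizer in the sweep is $1$-Lipschitz as a function of $\theta Q(z,\cdot)$, from $\ell_\infty$ to $\ell_1$. Let $\epsilon_h$ be the largest difference between the values at step $h$ for two step sizes $\theta,\theta'\le\eta$. Then
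$$\epsilon_h\le(1+2H\eta)\epsilon_{h+1}+4H^2|\theta-\theta'|.$$
KL-divergence is also $(A/\gamma)$-Lipschitz in its second argument on $\Pi$. It follows that $\hat\kappa_t$ is Lipschitz with constant $e^{O(H+L)}$. Moreover $\hat\kappa_t(0)=0$, and $\beta\ge1/K$ whenever an update is made. Bisection therefore reaches the target interval in $O(H+L)$ steps.

### B.4 Proof of (4)

Both backups in the definition of $e^t(x)$ lie in $[0,2H]$, which gives the first bound.

Let $n=n^t(x)\ge1$. By (11), $\|\hat P(\cdot|x)-P(\cdot|x)\|_1\lesssim\sqrt{SL/n}$. Also $u^t(x)\le\sqrt{Sn_0/n}$. Hence, for $0\le V\le2(H-h)$,
$$|r^t+P^tV-r-PV|(x)\le|\hat r-r|+b^t+2Hu^t+2H\|\hat P-P\|_1\lesssim H^2\sqrt{SL/n}.$$
The same bound holds for $M^{t+1}$, whose count is no smaller. Using $e^t\le2H$ when $n\le L$, we obtain $e^t(x)\lesssim H^2\sqrt{SL/(n+L)}$ for all $n\ge0$. Finally, (13) gives $\mu_t(x)+1\lesssim n+L$. ∎

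## Appendix C. Proof of Theorem 3.2

Let $\ell=\lfloor1/(4\beta)\rfloor+1$, so that $(\ell-1)\beta\le1/4\le\ell\beta$. Draw secret actions $a_1,\dots,a_H$ independently and uniformly. It suffices to bound the regret on average over this draw. States that are not used below are unreachable.

**One state.** At step $h$, action $a_h$ earns reward $1$ and all other actions earn $0$. The optimal value is $H$, and $\pi^1$ has expected value $H/A\le H/2$.

All five constraints imply mean-TV, so an update that satisfies its constraint raises the value by at most $H\beta$. The constraint fails with probability at most $1/8$. For $t\le\ell$, the expected value of $\pi^t$ is thus at most $H/2+H/4+H/8$. Therefore
$$\mathbb E\operatorname{Regret}(K)\ge\frac{mH}8\min\{T,\ell\}.\tag{14}$$

**A lock.** Now suppose that the learner obeys max-TV. There are two states, *alive* and *dead*. Episodes start alive, and the dead state is absorbing. Let $h_0=\lfloor H/2\rfloor$. At steps $h\le h_0$ there is no reward, and only $a_h$ keeps the agent alive. At later steps the state does not change, and the alive state pays $1$. An episode thus earns either $0$ or $V^*(z_1)=H-h_0\ge H/2$.

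Let $w=\lceil\log_{4/3}(4m\ell)\rceil$ and $q=\lfloor h_0/w\rfloor$. Note that $w\lesssim\ln(2m/\beta)$. If $q=0$, then $H\lesssim w$ and (14) already proves (a). Otherwise, divide the first $qw$ steps into $q$ blocks of length $w$.

Let $\tau_j$ be the first round in which some episode is alive at step $j$, with $\tau_j=\infty$ if there is none. Call the block starting at step $j$ *fast* if $\tau_j<\infty$ and $\tau_{j+w}<\tau_j+\ell$.

On $\{\tau_j<\infty\}$, the pair $(\tau_j,\pi^{\tau_j})$ is independent of $a_j,a_{j+1},\dots$, because these secrets affect nothing before the first arrival at step $j$. In the $\ell$ rounds starting with $\tau_j$, each action probability exceeds its value under $\pi^{\tau_j}$ by at most $1/4$. Given the secrets, an episode that enters the block in these rounds survives it with probability at most
$$\prod_{h=j}^{j+w-1}\Big(\pi^{\tau_j}(a_h\mid h,\text{alive})+\frac14\Big).$$
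The mean of this product over the secrets is $(1/A+1/4)^w\le(3/4)^w$. By a union bound over $m\ell$ episodes, each block is fast with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ at most half of the blocks are fast. On this event, no reward is collected in the first $\min\{T,\lceil q\ell/2\rceil\}$ rounds. Hence
$$\mathbb E\operatorname{Regret}(K)\ge\frac{mH}4\min\{T,q\ell/2\}\gtrsim\min\Big\{HK,\ \frac{mH^2}{\beta\ln(2m/\beta)}\Big\}.$$
Together with (14), this proves (a).

For (b), observe that every learner obeys max-TV with radius $1$. Apply (a) with that radius, and apply (14) with radius $\beta$. ∎

## Appendix D. Proof of Theorem 3.4

Here rounds are episodes. Let $\bar\pi^t$ be the optimal policy of $M^t$ computed by backward induction with fixed tie-breaking. Call round $t$ *settled* if $\pi^t=\bar\pi^t$. After a settled round, keep the policy.

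After any other round, take the last step $h$ at which $\pi^t$ and $\bar\pi^t$ differ. At each node of that step, move along the segment toward $\bar\pi^t$ by $\ell_1$ distance $t^{-1/2}$, or less if the target is reached. The later steps are already optimal, so $J^t(\pi^{t+1})\ge J^t(\pi^t)$.

By Lemma 5.3, it suffices to bound the sum of $\varepsilon_t=W^-(z_1)-J^t(\pi^t)$. In a settled round, Lemma 5.2 gives $J^t(\pi^t)\ge J^t(\pi^*)\ge W^-(z_1)$, so $\varepsilon_t\le0$.

**Few rounds are unsettled.** There are at most $U=SAHL$ refreshes in total. Within the first $t$ rounds, each version of the model causes at most $H\lceil2\sqrt t\rceil$ unsettled rounds. So there are at most $6UH\sqrt t$ unsettled rounds up to time $t$.

For $t\ge t_1=(24UH)^2$, the interval $[t/2,t]$ therefore contains a settled round $s$. With $\Gamma_j$ as in Section 5.2, inequality (7) and Lemma 5.1(a) give
$$\varepsilon_t\le\sum_{j=s}^{t-1}\Gamma_j\le2\sum_{j=s}^{t-1}\langle d_{\pi^{j+1}},e^j\rangle.$$

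**Each refresh has a small effect.** Fix $x$ and $j$, and let $p=d_{\pi^{j+1}}(x)$. Each update changes the policy at only one step. An update made after a round $i\ge j/2$ thus changes any occupancy by at most $j^{-1/2}$.

It follows that the occupancy of $x$ was at least $p/2$ in each of the last $\lfloor p\sqrt j/2\rfloor+1$ rounds up to $j+1$. Hence
$$\mu_j(x)+1\ge\mu_{j+1}(x)\ge p^2\sqrt j/4.$$
By (4), which holds for any learner, $p\,e^j(x)\lesssim H^2\sqrt{SL}\,j^{-1/4}$. Summing over at most $U$ refreshes,
$$\varepsilon_t\lesssim UH^2\sqrt{SL}\;t^{-1/4}\qquad(t\ge t_1).$$

Sum this bound over the unsettled rounds in each dyadic interval, and use $\varepsilon_t\le H$ for $t<t_1$. We obtain
$$\sum_t\varepsilon_t\lesssim U^2H^3\sqrt{SL}\,K^{1/4}=\tilde O(S^{5/2}A^2H^5K^{1/4}).$$
Lemma 5.3 completes the proof. ∎
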